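# A Superexponential Price of Causality for Lim-sup Average-Flow Costs in Networks with Unknown Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A capacitated network must balance a demand that is revealed on-line. It pays the squared distance between the average flows on $d$ monitored arcs and their targets. Bauso, Blanchini and Pesenti showed that a gradient-based strategy is optimal for every demand, provided that all long-run averages exist. We ask how much of this survives when flow averages may oscillate and the cost is measured by its lim sup. On a planar network with $9d$ arcs and unit capacities, every causal strategy pays, for some demand, at least $d^{d/3-o(d)}$ times the clairvoyant cost. This demand has a long-run average, and the bound persists if the strategy may use bounded buffers. Conversely, on every bufferless network with box capacities, the gradient-based strategy loses a factor of at most $2(4d)^d$, and its worst-case factor is $d^{d+o(d)}$. The best worst-case ratio is therefore $d^{\Theta(d)}$.

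## I. INTRODUCTION

This work concerns the limits of on-line flow control when the cost depends on the average flow.

Bauso, Blanchini and Pesenti [1] call a strategy *deterministically optimal* if it has minimum cost for each realization of the demand. For smooth convex costs, their Theorem 4 gives this property to a strategy that follows the gradient of the cost at the running average. Knowing the future is then worthless. Stolyar [2] has a related result for stationary random inputs.

The theorem assumes that the averages of the flows being compared exist. For min-max optimality, [1, Remark 4] removes this assumption at no loss by taking the lim sup of the cost. We ask whether deterministic optimality can be extended in the same way, at least approximately, for the quadratic cost that motivates [1].

Our main result is that every causal strategy can lose a factor $d^{d/3-o(d)}$, where $d$ is the number of arcs in the cost. We also show that the gradient-based strategy never loses more than $2(4d)^d$, whatever the size of the network and its arc capacities. The two exponents have the same order. We determine the leading constant for the gradient-based strategy, but not for the best strategy.

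Qualitative obstructions of this kind are known. Hindsight optima can be unattainable under sample-path constraints [3], and on-line schedulers can be unstable with infinite rate sets [4]. With finite rate sets, Andrews and Zhang [5] give an exponential lower bound for one particular rule, Max-Weight.

The closest bounds against all strategies come from Spencer's balancing games [6]. Bárány [7] showed that the game on a finite vector set is governed by the set of its subset sums (see also [8]). The cycles of a network act on the monitored arcs through vectors in $\{0,\pm1\}^d$, so that game can yield only $2^{O(d)}$. We pass this barrier by letting the demand conceal a combination of many cycles before revealing it. We borrow the use of extreme points of invariant sets from [7], [8]. Our construction also needs linear systems with small coefficients and huge solutions, a phenomenon due to Håstad [9] and Alon and Vu [10].

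Our upper bound uses an invariant intersection of cylinders. This idea comes from work on perceptron cycling [11], [12] and on the Skorokhod problem [13]. Related estimates appear in [14], [15], [16]. For example, [15] bounds greedy balancing of unit vectors by $(2/\delta)^{d-1}$, where $\delta$ is the least nonzero distance from one vector to a span of others. For our directions, the logarithm of that bound has order $d^2\log d$. We obtain order $d\log d$ by choosing the radii according to lattice determinants.

Section II states the problem. Section III proves the lower bound, and Section IV extends it to networks with buffers. Section V analyzes the gradient-based strategy.

## II. PROBLEM DESCRIPTION

A demand is a measurable function $w:[0,\infty)\to\mathcal W$, where $\mathcal W\subseteq B\mathcal U$ is a polytope. A measurable flow $u$ is *feasible* for $w$ if, for almost all $t$,

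$$Bu(t)=w(t),\qquad u(t)\in\mathcal U. \tag{1}$$

Write $\mathrm{Av}_T[u]=\frac1T\int_0^Tu\,dt$, and $\mathrm{Av}[u]$ for its limit when it exists. Norms are Euclidean. A *circulation* is a vector in $\ker B$.

*Assumption 1:* $B$ is the node-arc incidence matrix of a directed graph, with the rows of any external nodes deleted. The set $\mathcal U$ is a bounded box. The cost is

$$\Psi(u,w)=\|Mu-r(w)\|^2, \tag{2}$$

where $M$ selects $d$ distinct *monitored* arcs and $r$ is affine.

The source-destination mismatch cost of [1, eq. (8)], with $\rho=0$, has this form. Set

$$J(u,w)=\limsup_{T\to\infty}\Psi(\mathrm{Av}_T[u],\mathrm{Av}_T[w]),\qquad J^*(w)=\inf_{v\text{ feasible for }w}J(v,w).$$

*Definition 1:* A *causal strategy* assigns a feasible flow to each demand, so that demands agreeing on $[0,T)$ receive flows agreeing almost everywhere on $[0,T)$. Its memory is unrestricted.

*Definition 2:* A strategy is *$\kappa$-competitive* if its flow satisfies $J(u,w)\le\kappa J^*(w)$ for every $w$.

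For a fixed demand, any feasible flow can be played in open loop. Deterministic optimality in the lim-sup sense therefore means $\kappa=1$.

*Problem 1:* Determine the *price of causality* $\kappa(d)$. This is the infimum of all $\kappa$ such that every instance satisfying Assumption 1 with $d$ monitored arcs has a $\kappa$-competitive causal strategy.

We use throughout the cumulative mismatch

$$x(t)=\int_0^t\big(Mu-r(w)\big)\,d\tau,\qquad\text{so that}\qquad J(u,w)=\limsup_{T\to\infty}\frac{\|x(T)\|^2}{T^2}.$$

### A. A motivating example

*Example 1:* Take $u_1+u_2=w$, with $|u_1|,|u_2|\le1$, $|w|\le2$ and $\Psi=u_1^2$. Fix $\delta>0$. At a time $t>0$, put $\sigma=\delta t$ and apply three demands in turn.

1. Apply $w=0$ for time $\sigma$. Then choose $s=\pm1$ with $sx\ge0$.
2. Apply $w=2s$ for time $2\sigma$. This forces $u_1=s$ and ends with $|x|\ge2\sigma$.
3. Apply $w=0$ for time $\sigma$.

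A clairvoyant flow uses $u_1=-s$ in steps 1 and 3. Its cumulative mismatch goes from $0$ to $-s\sigma$, then to $s\sigma$, and back to $0$. Repeating these steps forever forces the ratio $4/(1+3\delta)^2$. Hence $\kappa(1)\ge4$.

The loss arises because the strategy must use its freedom before it learns the sign $s$. The next section makes such losses accumulate.

## III. A LOWER BOUND FOR ALL CAUSAL STRATEGIES

### A. An auxiliary game

Let $F_1,\dots,F_n\subseteq\mathbb R^d$ be subspaces, and let $f_j\in F_j$. In a round starting at position $z$, Pusher names $j$, Chooser selects $p\in F_j$, and Pusher selects $s=\pm1$. The new position is

$$z+p+sf_j. \tag{3}$$

In the *$\varepsilon$-perturbed* game, Chooser may then add any vector of norm at most $\varepsilon$.

The first lemma says that Pusher can go far if the subspaces have normals along an almost straight polygonal line.

*Lemma 1:* Suppose that a unit vector $\alpha$ and vectors $\nu_j\perp F_j$ satisfy

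$$\langle\alpha,f_j\rangle\ge\tfrac12\quad(j\le n),\qquad \nu_{j+1}-\nu_j=t_j(\alpha+e_j),\quad t_j>0\quad(j<n). \tag{4}$$

Put $E=\sum_j\|e_j\|$ and $R=n/(3+3E)$. Then there are $N$ and $\varepsilon>0$ with the following property. From every initial position of the $\varepsilon$-perturbed game, Pusher can make one of the first $N+1$ positions have norm greater than $R$.

*Proof:* Let $S_0^\varepsilon$ be the closed ball of radius $R$ about the origin. Let $S_{i+1}^\varepsilon$ consist of those $z\in S_0^\varepsilon$ such that, for every $j$, some $p\in F_j$ satisfies

$$\operatorname{dist}(z+p+sf_j,S_i^\varepsilon)\le\varepsilon\quad\text{for both }s=\pm1.$$

These sets are compact. They shrink as $i$ increases or $\varepsilon$ decreases. From a point of $S_0^\varepsilon\setminus S_{i+1}^\varepsilon$, Pusher can force the next position out of $S_i^\varepsilon$. It thus suffices to show that $S_N^{1/N}$ is empty for some $N$.

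Otherwise, $S=\bigcap_NS_N^{1/N}$ is nonempty and compact. The vectors $p$ in the definition are bounded. Passing to a convergent subsequence, we find for each $z\in S$ and each $j$ a vector $p\in F_j$ with $z+p\pm f_j\in S$.

Apply this to a maximizer of $\langle\nu_j,\cdot\rangle$ on $S$. Since $\nu_j\perp F_j$, we get two maximizers $z_j^\pm$ with $z_j^+-z_j^-=2f_j$. Hence

$$\langle\alpha,z_j^+-z_j^-\rangle\ge1.$$

Maximality also gives $\langle\nu_{j+1}-\nu_j,\,z_{j+1}^--z_j^+\rangle\ge0$. By (4),

$$\langle\alpha,z_{j+1}^--z_j^+\rangle\ge-2R\|e_j\|.$$

Adding these inequalities yields $2R\ge\langle\alpha,z_n^+-z_1^-\rangle\ge n-2RE$, which contradicts the choice of $R$. ∎

### B. Hyperplanes with almost collinear normals

*Lemma 2:* For all large $d$, there are data satisfying (4) such that each $F_j$ is spanned by vectors in $\{0,\pm1\}^d$, each $\|f_j\|\le1$, and $R\ge d^{d/6-o(d)}$.

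*Proof:* Let $q$ be the largest power of two not exceeding $d/\log d$. Put

$$k=\Big\lfloor\frac{d}{6q+\log_2q}\Big\rfloor,\qquad K=kq,\qquad Q=q^q.$$

Then $k\to\infty$, $K\sim d/6$ and $\log q\sim\log d$. Let $H$ be the block-diagonal matrix formed by $3k$ Hadamard matrices of order $q$. Its entries lie in $\{0,\pm1\}$, and $H^\top H=qI$.

*The equations.* Name the coordinates of $\mathbb R^d$ as follows:

- $\beta_0,\dots,\beta_{2K-1}$ and $\zeta_1,\dots,\zeta_K$, which together form $\xi\in\mathbb R^{3K}$;
- $\eta\in\mathbb R^{3K}$;
- $\gamma_{i,h}$, for $0\le i<k$ and $0\le h<\log_2q$.

This uses at most $d$ coordinates. For each unused coordinate, add the equation setting it to zero.

Choose integers $D_0,\dots,D_{k-1}\in[0,Q/2)$. Let $a_{iq+1},\dots,a_{(i+1)q}$ be the $q$ digits of $D_i$ in base $q$, most significant first. With $\zeta_0=0$, impose

$$
\begin{aligned}
\eta&=H\xi,\\
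\beta_{p+1}&=q\beta_p &&(0\le p<2K-1),\\
\gamma_{i,h}&=\beta_{2qi}+\textstyle\sum_{h'<h}\gamma_{i,h'},\\
\zeta_p&=q\zeta_{p-1}+a_p\beta_{2qi} &&(iq<p\le(i+1)q).
\end{aligned} \tag{5}
$$

This system has an equivalent form with coefficients in $\{0,\pm1\}$. Indeed, $q\xi=H^\top\eta$, so $q\beta_p$ and $q\zeta_{p-1}$ are signed sums of distinct coordinates of $\eta$. Also $\gamma_{i,h}=2^h\beta_{2qi}$, so $a_p\beta_{2qi}$ is a sum of distinct coordinates of $\gamma$.

Each value of $\beta_0$ determines exactly one solution. Let $\nu$ be the solution with $\beta_0=1$. The rows of the system then span the hyperplane $F=\nu^\perp$. For this solution, $\beta_p=q^p$ and $\zeta_p\ge q\zeta_{p-1}\ge0$. Since $\zeta_{(i+1)q}=Q\zeta_{iq}+D_iQ^{2i}$, induction gives

$$\zeta_{(i+1)q}=Q^i\sum_{i'\le i}D_{i'}Q^{i'}<Q^{2i+1}. \tag{6}$$

There are $n=(Q/2)^k$ choices of $D$. Order them by the value of $\sum_iD_iQ^i$. This defines $\nu_j$ and $F_j$.

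*The increments.* All the $\nu_j$ have the same $\beta$ and $\gamma$. For $\zeta\in\mathbb R^K$, let $\iota(\zeta)$ have $\xi=(0,\zeta)$, $\eta=H\xi$, and all other coordinates zero. The map $\iota$ is linear and multiplies norms by $\sqrt{1+q}$. Put

$$\omega=(q,q^2,\dots,q^K),\qquad\alpha=\iota(\omega)/\|\iota(\omega)\|.$$

Take consecutive choices $D,D'$, and let $i$ be the largest index at which they differ. Put $\Delta=\sum_{i'}(D'_{i'}-D_{i'})Q^{i'}$. Because all entries are below $Q/2$,

$$Q^i/2\le\Delta<Q^{i+1}.$$

By (5) and (6), we have $\zeta'_p-\zeta_p=(\Delta/Q)q^p$ for all $p\ge(i+1)q$. For smaller $p$, both sides have absolute value at most $Q^{2i+1}$. Consequently,

$$\|\zeta'-\zeta-(\Delta/Q)\omega\|\le2\sqrt K\,Q^{2i+1},\qquad\|(\Delta/Q)\omega\|\ge\tfrac12Q^{k+i-1}.$$

Since $\nu'-\nu=\iota(\zeta'-\zeta)$, this increment has the form (4), with

$$\|e_j\|\le4\sqrt K\,Q^{i+2-k}.$$

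At most $(Q/2)^{k-i}$ consecutive pairs have a given index $i$. Therefore

$$E\le4\sqrt K\,Q^2\sum_{i=0}^{k-1}2^{-(k-i)}\le4\sqrt K\,Q^2. \tag{7}$$

*The vectors $f_j$.* For each $\nu=\nu_j$, we have $|\langle\alpha,\nu\rangle|\le\sqrt{1+q}\,\|\zeta\|$ and $\|\nu\|\ge\sqrt{1+q}\,\|\beta\|$. Moreover, $\|\zeta\|\le2\zeta_K\le2Q^{2k-1}$ and $\|\beta\|\ge Q^{2k}/q$. Thus

$$|\langle\alpha,\nu\rangle|/\|\nu\|\le2q/Q\le\tfrac12.$$

The orthogonal projection $f_j$ of $\alpha$ onto $F_j$ then satisfies $\|f_j\|\le1$ and $\langle\alpha,f_j\rangle\ge3/4$.

Finally, (7) gives

$$R\ge\frac{Q^{k-2}}{15\cdot2^k\sqrt K}=d^{d/6-o(d)}.\qquad∎$$

### C. The network

The network $\mathcal N_d$, for $d\ge2$, is a ring of $d$ blocks joined at hubs $o_0,o_1,\dots,o_d=o_0$. Block $i$ has two further nodes $a_i,b_i$ and five *links*:

- a *bridge* $a_i\to b_i$, which is the $i$th monitored arc;
- four *valves* $o_{i-1}\to a_i$, $o_{i-1}\to b_i$, $a_i\to o_i$ and $b_i\to o_i$, each a directed path of two arcs through its own middle node.

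The network is planar and has $9d$ arcs. Delete the row of $o_0$ from the incidence matrix, so that $B$ has full row rank. Take

$$\mathcal U=[-1,1]^{9d},\qquad\mathcal W=B\mathcal U,\qquad r=0.$$

A translation gives an equivalent instance with flows in $[0,2]$ and targets equal to $1$.

A *ring cycle* $C$ crosses each block in one of four ways: through $a_i$ alone, through $b_i$ alone, or through the bridge in either direction. Let $\chi_C$ be its signed incidence vector. Every vector in $\{0,\pm1\}^d$ equals $M\chi_C$ for some $C$.

The ring cycles without bridges span all circulations that vanish on the bridges. Indeed, one such cycle and the $d$ block boundaries form a basis of this space, and each block boundary is a difference of two such cycles.

We use two demand patterns. Each specifies a base flow $u^0$ and declares some valves open.

- *Offer $C$:* the valves on the ring cycle $C$ are open, and $u^0=0$.
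- *Force link $e$ with sign $s$:* no valve other than $e$ is open, and $e$ is open if it is a valve. The flow $u^0$ equals $s$ on the arcs of $e$ and zero elsewhere.

Let $\varphi$ equal $+1$ on the first arc and $-1$ on the second arc of each closed valve, and zero elsewhere. To apply a pattern for time $\tau$, use $w=B(u^0+\varphi)$ for time $\tau/2$ and then $w=B(u^0-\varphi)$ for time $\tau/2$. Note that $M\varphi=0$.

*Lemma 3:* During an offer, the feasible flows are $\pm\varphi+\lambda\chi_C$ with $|\lambda|\le1$. During a forcing pattern, the only feasible flow is $u^0\pm\varphi$. In both cases, the sign of $\varphi$ is that of the current half of the pattern.

*Proof:* The demand at the middle node of a closed valve has absolute value $2$, so it fixes both arc flows. A feasible flow therefore differs from $u^0\pm\varphi$ by a circulation on the open valves and the bridges. In an offer, these links form $C$ together with pendant bridges. In a forcing pattern, they form a forest. ∎

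### D. Main theorem

Let $R$ be given by Lemma 2, and put $\kappa_d=R^2/20\ge d^{d/3-o(d)}$.

*Theorem 1:* Let $d$ be large. For every causal strategy on $\mathcal N_d$, there are a piecewise constant demand $w$ with $\mathrm{Av}[w]=0$ and a flow $v$ feasible for $w$ such that the strategy's flow $u$ satisfies

$$\limsup_{T\to\infty}\|M\,\mathrm{Av}_T[u]\|^2\ \ge\ \kappa_d\,\limsup_{T\to\infty}\|\mathrm{Av}_T[v]\|^2, \tag{8}$$

and the left side is positive. In particular, $\kappa(d)\ge d^{d/3-o(d)}$.

*Proof:* We first express the vectors $f_j$ through cycles. Send $(f_j)_i$ units around $o_{i-1}\to a_i\to b_i\to o_{i-1}$ in each block. These cycles are arc-disjoint and have five arcs each. The resulting circulation $c_j$ satisfies $Mc_j=f_j$ and $\|c_j\|\le\sqrt5$.

By Lemma 2, $f_j$ is a linear combination of vectors $M\chi_C\in F_j$. The same combination of the $\chi_C$ differs from $c_j$ by a circulation that vanishes on the bridges. Hence

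$$c_j=\sum_C\lambda_{jC}\chi_C,\qquad M\chi_C\in F_j\ \text{ whenever }\lambda_{jC}\ne0. \tag{9}$$

Write $c_j(e)$ for the flow of $c_j$ on link $e$. With $N$ from Lemma 1, set

$$\Lambda=\max_j\Big(\sum_C|\lambda_{jC}|+\sum_e|c_j(e)|\Big),\qquad\delta=\frac1{N\Lambda}.$$

*The demand.* Episode $\ell\ge1$ occupies $[2^\ell,2^{\ell+1})$ and has scale $\sigma=\delta2^\ell$. It begins with $N$ rounds, in which we follow Pusher's strategy with $x/\sigma$ as the position. Once Pusher has won, the remaining choices are arbitrary. When Pusher names $j$, the round has two phases.

1. Repeat $\ell$ times: offer each $C$ for time $\sigma|\lambda_{jC}|/\ell$. At the end, let $p$ be the projection onto $F_j$ of the change in $x/\sigma$ during this phase. Let $s$ be Pusher's reply to $p$.
2. Repeat $\ell$ times: force each link $e$, with sign $s\operatorname{sgn}c_j(e)$, for time $\sigma|c_j(e)|/\ell$.

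A round lasts at most $\Lambda\sigma$, so the $N$ rounds fit in the episode. Outside the rounds, set $w=0$. Causality makes this recursive definition of $w$ consistent.

*The cost of the strategy.* By Lemma 3 and (9), the first phase changes $x/\sigma$ by a vector of $F_j$. The second changes it by $sf_j$. Each round is thus a move of the form (3). By Lemma 1, $\|x(T)\|>R\sigma$ at some $T\in[2^\ell,2^{\ell+1}]$. As this happens in every episode,

$$\limsup_{T\to\infty}\|M\,\mathrm{Av}_T[u]\|^2\ge R^2\delta^2/4. \tag{10}$$

*The comparison flow.* Define $v$ using the signs $s$ chosen above. While $C$ is offered, take

$$v=\pm\varphi-s\operatorname{sgn}(\lambda_{jC})\chi_C.$$

In the second phase take the forced flow, and outside the rounds take $v=0$.

The terms $\pm\varphi$ cancel within each pattern. Each repetition in the first phase therefore adds $-s\sigma c_j/\ell$ to $\int v$, and each repetition in the second adds its opposite. So $\int_0^Tv$ vanishes between rounds. During a round, it stays within $O(\sigma/\ell)$ of the segment from $0$ to $-s\sigma c_j$, with a constant depending only on $d$. Since $\sigma\le\delta T$,

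$$\limsup_{T\to\infty}\|\mathrm{Av}_T[v]\|^2\le5\delta^2.$$

With (10), this proves (8). Finally, $Bc_j=0$ gives $\int_0^Tw=B\int_0^Tv=O(\sigma/\ell)=o(T)$. ∎

*Remark 1:* The right side of (8) counts all arcs. The same ratio is therefore forced for the cost $\|u\|^2$, and for $\|Mu\|^2+\rho\|u\|^2$ with any $\rho\ge0$. The regularizing term in [1, eq. (8)] does not help.

*Remark 2:* Theorem 1 concerns ratios. The number $\delta$ is very small, and no large additive loss is claimed. The theorem is also consistent with [1, Theorem 4], which assumes that the flow averages exist. It shows that the existence of the demand average cannot replace that assumption.

## IV. THE CASE OF NETWORKS WITH BUFFERS

With buffers, [1] requires the demand set to lie in the interior of $B\mathcal U$. Neither the buffers nor this strict feasibility condition removes the lower bound.

*Definition 3:* A *buffered causal strategy* is defined as in Definition 1, with the balance equation replaced by

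$$X:=\sup_T\Big\|\int_0^T(Bu-w)\,dt\Big\|<\infty.$$

The bound $X$ may depend on the demand.

*Theorem 2:* For every large $d$, there is $\theta\in(0,1)$ such that Theorem 1 holds for all buffered causal strategies, with $\mathcal W=\theta B\mathcal U\subset\operatorname{int}B\mathcal U$. The comparison flow uses no buffers.

*Proof:* Repeat the construction, multiplying every demand and the comparison flow by $\theta$. If the positions fail to follow the $\varepsilon$-perturbed game, make the remaining choices in that episode arbitrarily. The estimates for $v$ and $\mathrm{Av}[w]$ remain valid. We show that no such failure occurs in late episodes.

Let $I$ be one half of a pattern, and put

$$h=\int_Iu\,dt-|I|(u^0\pm\varphi).$$

On a closed valve, $u^0\pm\varphi$ is at its upper bound on one arc and at its lower bound on the other. So one of the two entries of $h$ is nonpositive and the other is nonnegative. Their difference is, up to sign, an entry of $Bh$. Both therefore have absolute value at most $\|Bh\|$.

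Let $Z$ be the space of circulations vanishing on the closed valves. It is the kernel of the linear map sending $h$ to $Bh$ together with the closed-valve entries of $h$. There are finitely many patterns, so

$$\operatorname{dist}(h,Z)\le C_1\|Bh\|\le C_2\big(X+(1-\theta)|I|\big),$$

with constants depending only on $d$. As in Lemma 3, $Z=\mathbb R\chi_C$ in an offer, and $Z=\{0\}$ in a forcing pattern.

A round has $O(\ell)$ such intervals, of total length at most $\Lambda\sigma$. Summing over them, the final value of $x/\sigma$ differs from (3) by at most

$$C_3\big(\ell X/\sigma+1-\theta\big),$$

where $C_3$ again depends only on $d$. Fix $\theta$ with $C_3(1-\theta)<\varepsilon/2$. Since $\ell/\sigma\to0$, the error is below $\varepsilon$ in all late episodes. Lemma 1 gives (10) as before. ∎

## V. THE GRADIENT-BASED STRATEGY

We return to networks without buffers. For the cost (2), the gradient-based strategy [1, eq. (38)] is

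$$u_G(t)\in\arg\min\{\langle x(t),Mu\rangle:\ u\in\mathcal U,\ Bu=w(t)\}. \tag{11}$$

This defines a differential inclusion for $x$. Its right side is bounded, measurable in $t$ and upper semicontinuous in $x$, with nonempty compact convex values. Hence a solution exists [17]. Any two solutions satisfy $\langle x-\tilde x,\dot x-\dot{\tilde x}\rangle\le0$, so $x$ is unique. Choosing the least-norm feasible flow that produces $\dot x$ gives a causal strategy. The next two theorems hold for any other choice as well.

*Theorem 3:* Under Assumption 1, the gradient-based strategy is $2(4d)^d$-competitive.

*Proof:* Let $v$ be feasible for $w$, with cumulative mismatch $y$. Fix $T$ and $b>0$ such that $\|y\|\le b$ on $[0,T]$. Put $z=x-y$.

After the external nodes are merged, the flow decomposition theorem [18] writes the circulation $u_G(t)-v(t)$ as $\sum_i\lambda_i\chi_i$. Here $\lambda_i>0$, and the $\chi_i$ are signed simple cycles whose nonzero entries agree in sign with those of $u_G-v$.

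Each $u_G-\lambda_i\chi_i$ balances the demand and lies between $u_G$ and $v$ in every coordinate, so it is feasible. By (11), $\langle x,M\chi_i\rangle\le0$. Thus, almost everywhere on $[0,T]$, $\dot z$ is a nonnegative combination of vectors $g$ satisfying

$$g\in\{0,\pm1\}^d,\qquad\langle z,g\rangle\le b\sqrt d. \tag{12}$$

Let $L$ range over the subspaces spanned by vectors in $\{0,\pm1\}^d$, and let $P_L$ be the orthogonal projection onto $L$. Let $\det L$ be the covolume of the lattice $L\cap\mathbb Z^d$ in $L$, with $\det\{0\}=1$. Its square is an integer Gram determinant, so $\det L\ge1$. Define

$$\rho_L=\frac{b\,(2\sqrt d)^{\dim L}}{\det L},\qquad V(z)=\max_L\big(\|z-P_Lz\|^2+\rho_L^2\big). \tag{13}$$

Suppose that $L$ attains the maximum, and put $\nu=z-P_Lz$. We claim that $\langle\nu,g\rangle\le0$ for every $g$ satisfying (12).

Comparison with the subspace $\{0\}$ gives $\|P_Lz\|^2+b^2\le\rho_L^2$. If the claim fails, then $g\notin L$ and

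$$0<\langle\nu,g\rangle\le\sqrt d\,(b+\|P_Lz\|)\le\sqrt{2d}\,\rho_L.$$

Put $L'=L+\mathbb Rg$ and $h=\operatorname{dist}(g,L)\le\sqrt d$. The lattice $(L\cap\mathbb Z^d)+\mathbb Zg$ has covolume $h\det L$ and is contained in $L'\cap\mathbb Z^d$. Hence $\det L'\le h\det L$, and so $\rho_{L'}^2\ge4d\rho_L^2/h^2$. Replacing $L$ by $L'$ in (13) increases the expression by

$$\rho_{L'}^2-\rho_L^2-\frac{\langle\nu,g\rangle^2}{h^2}\ge\Big(\frac{2d}{h^2}-1\Big)\rho_L^2>0.$$

This contradiction proves the claim.

The function $V(z(t))$ is a maximum of finitely many absolutely continuous functions. Almost everywhere, its derivative equals that of a maximizing term, namely $2\langle\nu,\dot z\rangle\le0$. Therefore

$$\|x(T)\|^2\le2\big(\|z(T)\|^2+b^2\big)\le2V(z(T))\le2V(0)\le2(4d)^db^2.$$

For any $\delta>\sqrt{J(v,w)}$, there is a constant $c>0$ with $\|y(t)\|\le c+\delta t$ for all $t$. Take $b=c+\delta T$, divide by $T^2$, and let $T\to\infty$. Taking the infimum over $\delta$ and $v$ completes the proof. ∎

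The leading constant in the exponent of this estimate cannot be reduced.

*Theorem 4:* On $\mathcal N_d$, the competitive ratio of the gradient-based strategy is at least $d^{d-o(d)}$.

*Proof:* Take $q$ as in Lemma 2, and now let $K=q\lfloor d/(2q)\rfloor$. Let $H$ be block-diagonal of order $K$, with Hadamard blocks of order $q$. Call the first $2K$ coordinates $(\xi,\eta)$. Set the others to zero, and impose

$$\eta=H\xi,\qquad\xi_{p+1}=(H^\top\eta)_p\quad(1\le p<K),\qquad\xi_1=1.$$

These $d$ equations have a unique solution $z^*$, and $\|z^*\|\ge q^{K-1}$. Their rows $g_1,\dots,g_d\in\{0,\pm1\}^d$ form a basis. Let $g_d$ be the row of the equation $\xi_1=1$. Put $R=\|z^*\|/2$.

At scale $\sigma$, a *sweep* offers ring cycles with $M\chi_C=g_1,\dots,g_d$ in turn, each for time $5R\sigma$. It then forces the first bridge, with sign $+1$, for time $\sigma$.

Suppose that $\|x\|\le5R\sigma$ when the $i$th offer starts. By Lemma 3 and (11), $x$ moves with velocity $\pm g_i$ until it reaches $g_i^\perp$, and then stays there. This takes time at most $5R\sigma$. Each of the first $d-1$ offers thus projects $x$ orthogonally onto $g_i^\perp$. The last offer and the forcing together project $x$ onto $\{x_1=\sigma\}$. A sweep is therefore a pass of Kaczmarz's projection method, with solution $\sigma z^*$.

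If initially $\|x\|\le R\sigma$, then $\|x-\sigma z^*\|\le3R\sigma$. Each projection preserves this bound, so $\|x\|\le5R\sigma$ at the start of every offer.

The product of the projections onto the $g_i^\perp$ has norm $\mu<1$, because a vector whose norm it preserves is orthogonal to every $g_i$. Choose $N$ with $3\mu^N<1$. After $N$ sweeps, $\|x-\sigma z^*\|<R\sigma$, and hence $\|x\|>R\sigma$.

Use episodes as in Theorem 1, with $N$ sweeps in each and $\delta=1/(N(5Rd+1))$. Either at the start of the episode or after its sweeps, $\|x\|>R\sigma$. Thus $J(u_G,w)\ge R^2\delta^2/4$.

For comparison, use $v=\pm\varphi$ in the offers, adding $-\chi_C$ for time $\sigma$ during the last offer of each sweep. Use the forced flow in the forcing pattern, and $v=0$ outside the sweeps. The cumulative mismatch of $v$ has norm at most $\sigma$ and vanishes after each sweep. So $J^*(w)\le\delta^2$, and the ratio is at least

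$$R^2/4\ge q^{2K-2}/16=d^{d-o(d)}.\qquad∎$$

Theorems 1 and 3 answer Problem 1 up to the constant in the exponent.

*Corollary 1:* The price of causality satisfies

$$d^{d/3-o(d)}\le\kappa(d)\le2(4d)^d.$$

Over instances satisfying Assumption 1 with at most $m$ arcs, the best worst-case ratio is $m^{\Theta(m)}$.

## VI. CONCLUSIONS

The two notions of optimality in [1] respond differently when limits are replaced by upper limits. Min-max optimality is unaffected. Deterministic optimality, for quadratic mismatch costs and box capacities, survives in the worst case only up to a factor $d^{\Theta(d)}$. Additional memory and bounded buffers do not remove this loss.

The leading constant in the exponent is exactly $1$ for the gradient-based strategy. For the best causal strategy our bounds are $1/3$ and $1$, and we leave that gap open.

## REFERENCES

[1] D. Bauso, F. Blanchini and R. Pesenti, "Optimization of long-run average-flow cost in networks with time-varying unknown demand", *IEEE Trans. Automatic Control*, vol. 55, 2010.

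[2] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation", *Operations Research*, vol. 53, 2005.

[3] S. Mannor, J. N. Tsitsiklis and J. Y. Yu, "Online learning with sample path constraints", *J. Machine Learning Research*, vol. 10, 2009.

[4] M. Andrews and L. Zhang, "Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data", *J. ACM*, vol. 52, 2005.

[5] M. Andrews and L. Zhang, "Scheduling over nonstationary wireless channels with finite rate sets", *IEEE/ACM Trans. Networking*, vol. 14, 2006.

[6] J. Spencer, "Balancing games", *J. Combinatorial Theory B*, vol. 23, 1977.

[7] I. Bárány, "On a class of balancing games", *J. Combinatorial Theory A*, vol. 26, 1979.

[8] I. Bárány and J. Lim, "Balancing games on unbounded sets", arXiv:2512.03273, 2025.

[9] J. Håstad, "On the size of weights for threshold gates", *SIAM J. Discrete Mathematics*, vol. 7, 1994.

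[10] N. Alon and V. H. Vu, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs", *J. Combinatorial Theory A*, vol. 79, 1997.

[11] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities", *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[12] E. Amaldi and R. Hauser, "Boundedness theorems for the relaxation method", *Mathematics of Operations Research*, vol. 30, 2005.

[13] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications", *Stochastics and Stochastics Reports*, vol. 35, 1991.

[14] A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy, with applications to state space collapse", arXiv:1810.09180, 2018.

[15] W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota and Ł. Orlikowski, "Greedy vector balancing", arXiv:2606.17991, 2026.

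[16] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics", arXiv:2609.18342, 2026.

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[18] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows*, Prentice Hall, 1993.
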